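# A Short Proof of the Consistency of Self-Normalized Wild Binary Segmentation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang, Zhu and Shao (2026) estimate multiple change points in object-valued time series by combining wild binary segmentation with a projected, self-normalized CUSUM statistic. Their main theorem states that the procedure recovers the number of changes and locates each one at a rate set by its own magnitude. Its proof is a long case analysis. This note replaces the case analysis by one inequality: on every interval, the statistic at a candidate point is at most a stochastically bounded factor divided by the relative distance to the nearest change point. The inequality comes from one second difference of the CUSUM path. The same proof covers piecewise stationary data. We also correct a constant in the probability bound of the original statement.

## 1 Introduction

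Time series of distributions, networks and covariance matrices take values in metric spaces. If the space has strong negative type, a Hilbert space embedding turns every change in marginal distribution into a change in mean (Lyons, 2013). Zhang, Zhu and Shao (2026; ZZS, hereafter) use this to build a segmentation algorithm, WBS-SN, which needs only pairwise distances and no estimate of the long run variance. Their main result, Theorem 4, asserts its consistency. All references to ZZS are to the arXiv version of June 2026.

The algorithm draws on wild binary segmentation (WBS; Fryzlewicz, 2014), the self-normalized (SN) statistic of Shao and Zhang (2010), and the sample splitting (SS) and projection scheme of Gao, Wang and Shao (2023). Zhao, Jiang and Shao (2022) obtained localization rates for SN estimators, both for one change and for a nested window algorithm. WBS-SN is harder to analyze because a random interval may contain several changes of different orders, which can cancel in the projection direction or be orthogonal to it. ZZS treat separately the intervals whose middle part contains zero, one, two, or at least three changes. They then subdivide by orders of magnitude and orthogonality relations, ending with families of eight and sixteen scenarios whose details are omitted. We know of no other proof.

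The goal of this note is a proof that treats all these configurations at once. The SN statistic at $k$ is the height of a tent drawn through the CUSUM path at $k$, divided by the distance from the path to that tent. The tent has a corner at $k$, whereas the signal has corners only at change points. Comparing the two gives

$$
|\text{statistic at }k|\;\le\; O_p(1)\,\max\Big\{1,\frac{n}{\text{distance from $k$ to the nearest change point}}\Big\}.
$$

On an interval that isolates a change $\Delta$, the statistic reaches order $\sqrt n\|\Delta\|$. The maximizer therefore lies within $O_p(\sqrt n/\|\Delta\|)$ of a change point, where $\Delta$ is the change at that point. This is the claimed rate.

Several ingredients are borrowed. The induction over recursive calls follows Fryzlewicz (2014). Localization through inflation of the self-normalizer is due to Zhao et al. (2022). Conditioning on the limiting direction is taken from Gao et al. (2023) and ZZS, and Lemma 3 below is essentially the power calculation of ZZS. The new step is the uniform upper bound given by Lemmas 1 and 2. No result of ZZS is used.

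Two points in the original statement need attention. First, its probability bound is false as printed, because the minimal spacing must be squared (Remark 2). Second, ZZS assume that the centered embedded series is stationary across the changes, and under strong negative type this forces the noise to vanish (Proposition 1). We therefore prove a theorem that covers their literal hypotheses, the nondegenerate stationary noise with which their proof works, and nondegenerate piecewise stationary objects.

Section 2 describes the model and the statistic. Section 3 states the algorithm and the theorem, and Section 4 concludes. The proofs are in the supplement.

Throughout, $\mathcal H$ is a separable real Hilbert space with inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. The symbol $\rightsquigarrow$ denotes weak convergence in the Skorokhod space $D_{\mathcal H}[0,1]$. The distance to the empty set is $\infty$.

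## 2 The Statistic on a Single Interval

### 2.1 Preliminary Result

Fix $m_0\ge1$ and $0=r_0<r_1<\dots<r_{m_0+1}=1$, and put $k_i^*=\lfloor nr_i\rfloor$. Consider $\mathcal H$-valued observations

$$
Y_t=\mu_t+\eta_t,\qquad t=1,\dots,n,
$$

whose mean $\mu_t$ is constant on each segment $(k_i^*,k_{i+1}^*]$. The changes $\Delta_i=\mu_{k_i^*+1}-\mu_{k_i^*}$, $1\le i\le m_0$, are nonzero. Both mean and noise may depend on $n$. Write

$$
B_n(r)=n^{-1/2}\sum_{t=1}^{\lfloor nr\rfloor}\eta_t,\qquad \Lambda_n=\sup_{0\le r\le 1}\|B_n(r)\|.
$$

**Assumption 1.**

1. All $\Delta_i$ lie in a finite-dimensional subspace $F$ that does not depend on $n$.
2. $B_n\rightsquigarrow B$, where $B$ has continuous paths and independent increments. There are covariance operators $Q_0,\dots,Q_{m_0}$ such that $B(r)-B(r')\sim\mathcal N(0,(r-r')Q_i)$ for $r_i\le r'<r\le r_{i+1}$.
3. Either (a) $\langle Q_if,f\rangle>0$ for all $i$ and all nonzero $f\in F$, or (b) $\eta_t=0$ almost surely for all $t$ and $n$.

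Part 2 gives $\Lambda_n=O_p(1)$. The next result serves only to verify part 2 in examples.

**Theorem 1** (Bucchia and Wendler, 2017, Theorem 1). *Let $\{\eta_t\}_{t\in\mathbb Z}$ be centered, strictly stationary and $\mathcal H$-valued. Let $\rho^*(j)$ be the supremum of the maximal correlation between $\sigma(\eta_t:t\in I)$ and $\sigma(\eta_t:t\in J)$ over sets $I,J\subset\mathbb Z$ at distance at least $j$. Let $\alpha_{1,1}(j)$ be the supremum over $t\ge j$ of the strong mixing coefficient between $\eta_0$ and $\eta_t$. Suppose that $\rho^*(j)\to0$ and that, for some $\delta>0$,*

$$
\mathbb E\|\eta_0\|^{2+\delta}<\infty,\qquad \sum_{j\ge1}\alpha_{1,1}(j)^{\delta/(2+\delta)}<\infty .
$$

*Then $B_n$ converges weakly to a Brownian motion whose covariance operator satisfies $\langle Qx,y\rangle=\sum_{t\in\mathbb Z}\mathbb E\langle\eta_0,x\rangle\langle\eta_t,y\rangle$.*

**Remark 1.** For such stationary noise, part 2 holds with $Q_i=Q$. More generally, suppose that on segment $i$ the noise is the $i$th coordinate of an $\mathcal H^{m_0+1}$-valued series satisfying Theorem 1. Then part 2 holds, with $B$ obtained by concatenating the increments of the limiting coordinates. This is the piecewise stationary model of Zhao et al. (2022) and Zhang, Kutta and Shao (2026).

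### 2.2 The SS-SN Statistic

Fix $b\in(0,1/2)$. For an integer interval $[l,u]$, set

$$
\beta=\lfloor (u-l+1)b\rfloor,\qquad p=l+\beta-1,\qquad q=u-\beta,\qquad N=q-p .
$$

The two outer blocks give a direction, and the middle block $(p,q]$ is projected on it:

$$
D=n^{-1/2}\Big(\sum_{t=l}^{p}Y_t-\sum_{t=q+1}^{u}Y_t\Big),\qquad S_{a,c}=\sum_{t=a}^{c}\langle D,Y_t\rangle .
$$

Let $C(t)=S_{p+1,t}-\frac{t-p}{N}S_{p+1,q}$, $p\le t\le q$, be the CUSUM path. For $p<k<q$, the statistic of ZZS is $G(k)=T(k)/\sqrt{V(k)}$, where $T(k)=N^{-1/2}C(k)$ and

$$
V(k)=\frac1{N^2}\Bigg\{\sum_{t=p+1}^{k}\Big(S_{p+1,t}-\frac{t-p}{k-p}S_{p+1,k}\Big)^2+\sum_{t=k+1}^{q}\Big(S_{t,q}-\frac{q-t+1}{q-k}S_{k+1,q}\Big)^2\Bigg\}.
$$

Multiplying $D$ by a positive number does not affect $G$. If $V(k)=0$, we set $G(k)$ equal to $+\infty$, $0$ or $-\infty$ according to the sign of $T(k)$.

Define the unit tent with apex $k$ and the corresponding residual by

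$$
h_k(t)=\min\Big\{\frac{t-p}{k-p},\frac{q-t}{q-k}\Big\},\qquad R_k=C-C(k)h_k .
$$

For a function $g$ on $\{p,\dots,q\}$, let $|g|_2^2=N^{-1}\sum_{t=p+1}^q g(t)^2$ and $|g|_\infty=\max_t|g(t)|$. The two brackets in $V(k)$ equal $R_k(t)$ and $-R_k(t-1)$, and $R_k$ vanishes at $p$, $k$ and $q$. Hence

$$
G(k)=\frac{C(k)}{|R_k|_2}. \tag{1}
$$

### 2.3 Strong Negativity and Stationarity

In ZZS, $Y_t=\phi(X_t)$. Here $X_t$ lies in a separable metric space $(\mathcal X,d)$ of strong negative type, and $d(x,x')=\|\phi(x)-\phi(x')\|^2$. By Proposition 3.1 of Lyons (2013), strong negative type is equivalent to injectivity of the barycenter map $P\mapsto\int\phi\,dP$ on probability measures with finite first moment. The following consequence is proved in Appendix B.

**Proposition 1.** *Let $X,X'$ be random elements of such a space with finite first moments, and suppose that $\mu=\mathbb E\phi(X)$ differs from $\mu'=\mathbb E\phi(X')$. If $\phi(X)-\mu$ and $\phi(X')-\mu'$ have the same law, then both vanish almost surely.*

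## 3 Multiple Change Point Estimation: the WBS-SN Algorithm

Fix positive integers $M$ and $L_0$. Independently of the data and of each other, draw $M$ pairs of independent uniform variables on $[0,1]$, and order each pair as $\underline U_m<\bar U_m$. Let $G_m$ be the statistic on $[l_m,u_m]=[\lfloor n\underline U_m\rfloor,\lfloor n\bar U_m\rfloor]$. Given a threshold $K_n$, the algorithm of ZZS starts with the call WBS-SN$(1,n)$.

**Algorithm 1.** WBS-SN$(s,e)$:

1. Call $m$ *admissible* if $[l_m,u_m]\subset[s,e]$ and $u_m-l_m\ge L_0$. Stop if $e-s<L_0$ or no $m$ is admissible.
2. Let $(m',k')$ maximize $G_m(k)$ over admissible $m$ and $p_m<k<q_m$, breaking ties arbitrarily.
3. If $G_{m'}(k')>K_n$, record $k'$ and call WBS-SN$(s,k')$ and WBS-SN$(k'+1,e)$. Otherwise stop.

Say that interval $m$ *isolates* change $i$ if

$$
r_{i-1}<\underline U_m<r_i<\bar U_m<r_{i+1}\qquad\text{and}\qquad b<\frac{r_i-\underline U_m}{\bar U_m-\underline U_m}<1-b .
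$$

Let $\mathcal M$ be the event that every change is isolated by some interval, and put $\underline r=\min_{1\le i\le m_0+1}(r_i-r_{i-1})$.

**Assumption 2.** $K_n\to\infty$, and $K_n=o(\sqrt n\|\Delta_i\|)$ for $i=1,\dots,m_0$.

The main result is proved in Appendix A.

**Theorem 2.** *Suppose Assumptions 1 and 2 hold, and let $\hat k_1<\dots<\hat k_{\hat m}$ be the recorded points. For positive sequences $\epsilon_{in}$ with $n(\epsilon_{in}\|\Delta_i\|)^{-2}\to0$, define*

$$
\mathcal E_n=\big\{\hat m=m_0,\ |\hat k_i-k_i^*|<\epsilon_{in}\text{ for }i=1,\dots,m_0\big\}.
$$

*Then $P(\mathcal E_n\cap\mathcal M)\to P(\mathcal M)$, and*

$$
\liminf_{n\to\infty}P(\mathcal E_n)\ \ge\ P(\mathcal M)\ \ge\ 1-m_0\Big\{1-\frac{2\underline r^{\,2}(1-2b)}{1-b}\Big\}^M. \tag{2}
$$

Theorem 4 of ZZS, with its constant corrected and its limit read as a lower limit, follows with no added hypothesis.

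**Corollary 1.** *Let $Y_t=\phi(X_t)$ as in Section 2.3, with $\{Y_t-\mu_t\}$ strictly stationary and $\mathbb E\,d(X_1,x_0)<\infty$ for some $x_0$. Let $\Delta_i=n^{-\delta_i}f_i$ with $f_i\ne0$ and $0\le\delta_i<1/2$. Let $K_n\to\infty$ and $K_n=o(n^{1/2-\max_i\delta_i})$. Then the conclusion of Theorem 2 holds. In particular, it holds under Assumptions 1 and 2 of ZZS.*

*Proof.* Assumption 2 is immediate, and we take $F=\operatorname{span}\{f_1,\dots,f_{m_0}\}$. Since $d(X_t,x_0)=\|\mu_t+\eta_t-\phi(x_0)\|^2$, stationarity gives every $X_t$ a finite first moment. Proposition 1, applied at times $k_1^*$ and $k_1^*+1$, shows that the common law of the $\eta_t$ is the point mass at zero. Thus Assumption 1 holds with alternative (b). ∎

**Remark 2.** ZZS also obtain their bound as a bound for $P(\mathcal M)$, but print $\underline r$ in place of $\underline r^{\,2}$. That version is false. For $m_0=1$, $r_1=1/2$ and $b=0.15$, it bounds the limiting failure probability by $(3/17)^M$. With probability $2^{-M}$, however, no interval contains $1/2$, and then no estimate can lie within $o(n)$ of $k_1^*$.

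**Remark 3.** One may instead read the theorem of ZZS as a statement about a signal plus stationary noise in $\mathcal H$, without reference to $\phi$. Theorem 2 proves this version under alternative (a). ZZS do not list a positivity condition, but they use one. Their Theorem 2 divides by $\langle Qy,y\rangle^{1/2}$. The proof of their Lemma 1 assigns an exact order to the self-normalizer, which requires positive long run variance along linear combinations of the $f_i$. Conditions of this kind are explicit in Gao et al. (2023) and Zhang, Kutta and Shao (2026). We make no claim about nonzero noise that violates (a). By Proposition 1, such noise cannot occur under the hypotheses of ZZS.

## 4 Conclusion

The consistency of WBS-SN follows from an upper bound valid on every interval and a lower bound valid on isolating intervals. The upper bound uses only the positions of the corners of the signal, so the relative sizes of the changes and the angles between them play no role. In particular, the magnitudes need not be powers of $n$. As in ZZS, $m_0$ and $M$ are fixed. Allowing them to grow would require a quantitative form of Lemma 2.

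---

# Supplement

Appendix A derives Theorem 2 from three lemmas, which are proved in Sections A.1–A.3. Appendix B proves Proposition 1.

## A Proof of Theorem 2

**The probability of $\mathcal M$.** The pair $(r_i-\underline U_m,\bar U_m-r_i)$ has density $2$ on the square $(0,\underline r)^2$. A point of this square isolates change $i$ when the ratio of its coordinates lies strictly between $b/(1-b)$ and $(1-b)/b$. This excludes two triangles of total area $\underline r^{\,2}b/(1-b)$. So each interval isolates change $i$ with probability at least $2\underline r^{\,2}(1-2b)/(1-b)$. Independence and a union bound give the second inequality in (2).

**Conditioning on the intervals.** For each interval,

$$
(l,p,q,u)/n\to(\underline U,x,y,\bar U),\qquad x=\underline U+b(\bar U-\underline U),\quad y=\bar U-b(\bar U-\underline U).
$$

Almost surely these four limits are distinct and differ from $r_0,\dots,r_{m_0+1}$. Fix such a realization of the intervals in $\mathcal M$. By dominated convergence, it suffices to prove $P(\mathcal E_n)\to1$ for this realization. Constants, and the meaning of "large $n$", may depend on the intervals but not on the data.

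For each interval define

$$
\mathcal K=\{k_1^*,\dots,k_{m_0}^*\}\cap(p,q),\qquad \ell(k)=\min\{1,\operatorname{dist}(k,\mathcal K)/n\}.
$$

There is $\gamma>0$ such that, for large $n$ and every interval,

$$
\text{distinct points of }\{p,q\}\cup\mathcal K\text{ are at least }2\gamma n\text{ apart.} \tag{A-1}
$$

**Two bounds.** Fix $\theta>0$. There is $A\ge1$ such that, for large $n$, the following hold simultaneously with probability at least $1-\theta$:

$$
|G_m(k)|\le A/\ell_m(k)\quad\text{for all $m$ and all }k\in(p_m,q_m)\setminus\mathcal K_m, \tag{A-2}
$$

$$
G_m(k_i^*)\ge\sqrt n\|\Delta_i\|/A\quad\text{whenever $m$ isolates change $i$.} \tag{A-3}
$$

Indeed, Lemmas 1 and 2, applied to each of the $M$ intervals, give $\ell(k)|C(k)|\le A|R_k|_2$. By (1) this is (A-2), also when $R_k=0$. Lemma 3 and $\Lambda_n=O_p(1)$ give (A-3). From now on we work on this event and take $n$ large.

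**The recursion.** Put $\tau_i=A^2\sqrt n/\|\Delta_i\|$ for $1\le i\le m_0$, and $\tau_0=\tau_{m_0+1}=0$. By Assumption 2, $\tau_i=o(n)$ and

$$
A<K_n<\min_i\sqrt n\|\Delta_i\|/A. \tag{A-4}
$$

For $i<j$, say that a call WBS-SN$(s,e)$ has *type* $(i,j)$ if $|s-1-k_i^*|\le\tau_i$ and $|e-k_j^*|\le\tau_j$. Because $\tau_i,\tau_j=o(n)$, such a call has $e-s\ge L_0$, and its admissible intervals are exactly those with $r_i<\underline U_m<\bar U_m<r_j$.

We show by induction on $j-i$ that this call and its descendants record one point within $\tau_c$ of $k_c^*$ for each $i<c<j$, and nothing else.

If $j=i+1$, every admissible interval has $\mathcal K_m=\emptyset$. By (A-2) and (A-4), the call stops without recording a point.

If $j>i+1$, each change $c$ with $i<c<j$ has an admissible isolating interval. Hence

$$
G_{m'}(k')\ \ge\ \max_{i<c<j}\sqrt n\|\Delta_c\|/A\ >\ K_n\ >\ A .
$$

So $k'$ is recorded, and (A-2) forces $\mathcal K_{m'}\neq\emptyset$. Let $k_c^*$ be a point of $\mathcal K_{m'}$ nearest to $k'$. Admissibility gives $i<c<j$. Either $k'=k_c^*$, or

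$$
\frac{\sqrt n\|\Delta_c\|}{A}\le G_{m'}(k')\le\frac{An}{|k'-k_c^*|}.
$$

In both cases $|k'-k_c^*|\le\tau_c$. The two new calls have types $(i,c)$ and $(c,j)$, which completes the induction.

The initial call has type $(0,m_0+1)$. The windows $[k_i^*-\tau_i,k_i^*+\tau_i]$ are disjoint, and $\tau_i/\epsilon_{in}\to0$. Thus $P(\mathcal E_n)\ge1-\theta$ for large $n$. Since $\theta$ is arbitrary, the theorem follows. ∎

It remains to prove the lemmas. Fix one interval and write $C=C^\mu+C^\eta$, where $C^\mu$ and $C^\eta$ are the CUSUM paths of $\langle D,\mu_t\rangle$ and $\langle D,\eta_t\rangle$. Whatever the value of $D$, the path $C^\mu$ is affine between consecutive points of $\{p,q\}\cup\mathcal K$. The noise path satisfies

$$
C^\eta(t)=\sqrt n\Big\langle D,\ B_n\big(\tfrac tn\big)-\tfrac{q-t}{N}B_n\big(\tfrac pn\big)-\tfrac{t-p}{N}B_n\big(\tfrac qn\big)\Big\rangle,\qquad |C^\eta|_\infty\le2\sqrt n\|D\|\Lambda_n. \tag{A-5}
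$$

Also write $D=a_n+W_n$, where

$$
W_n=B_n\big(\tfrac pn\big)-B_n\big(\tfrac{l-1}n\big)-B_n\big(\tfrac un\big)+B_n\big(\tfrac qn\big).
$$

The vector $a_n$ is deterministic. It lies in $F$ because the two outer blocks have equal length.

### A.1 A tent far from the change points fits badly

**Lemma 1.** *Under (A-1), for every $p<k<q$,*

$$
\ell(k)\,|C(k)|\le16\gamma^{-1/2}\big(|R_k|_2+|C^\eta|_2\big).
$$

*Proof.* We may assume $k\notin\mathcal K$. Consider

$$
g=R_k-C^\eta=C^\mu-C(k)h_k .
$$

This function vanishes at $p$ and $q$ and is piecewise affine, with corners only in $\mathcal K\cup\{k\}$.

Let $j$ be the distance from $k$ to $\{p,q\}\cup\mathcal K$. Since $C^\mu$ is affine on $[k-j,k+j]$,

$$
g(k-j)-2g(k)+g(k+j)=C(k)\Big(\frac j{k-p}+\frac j{q-k}\Big).
$$

The last factor is at least $1$ if $j=k-p$ or $j=q-k$. Otherwise $j=\operatorname{dist}(k,\mathcal K)$ and the factor is at least $j/n$. Hence

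$$
\ell(k)|C(k)|\le4|g|_\infty .
$$

The maximum of $|g|$ is attained at some $t_0\in\mathcal K\cup\{k\}$. By (A-1), $t_0$ is an endpoint of an affine piece of length $L\ge\gamma n$. If $t_0=k$, take the longer part of the gap that $k$ divides. If $t_0\in\mathcal K$, take the adjacent gap on the side away from $k$.

The slope on this piece is at most $2|g|_\infty/L$ in absolute value. So $|g|\ge|g|_\infty/2$ at its $\lfloor L/4\rfloor+1\ge\gamma N/4$ integer points nearest to $t_0$. This gives $|g|_\infty\le4\gamma^{-1/2}|g|_2$. Finally, $|g|_2\le|R_k|_2+|C^\eta|_2$. ∎

### A.2 The self-normalizer dominates the noise

**Lemma 2.** *For each $\theta>0$ there is $A_1$ such that, for large $n$,*

$$
P\big(|C^\eta|_2\le A_1|R_k|_2\text{ for all }p<k<q\big)\ge1-\theta .
$$

*Proof.* Under alternative (b) of Assumption 1 we have $C^\eta=0$, so assume (a). Choose $i$ with $r_i<x<r_{i+1}$, and choose $\kappa>0$ with $x+6\kappa<\min\{y,r_{i+1}\}$. Put $L=\lfloor\kappa n\rfloor$ and consider the blocks

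$$
J_1=(p,p+3L],\qquad J_2=(p+3L,p+6L].
$$

Let $w_j$ equal $1,-2,1$ on the successive thirds of $J_j$. Summation against $w_j$ annihilates affine functions. Define

$$
\xi_{nj}=n^{-1}\sum_{t\in J_j}w_j(t)B_n(t/n),\qquad j=1,2.
$$

For large $n$, $C^\mu$ is affine on both blocks. For any $k$, the tent $h_k$ is affine on at least one block $J_j$. For that block, (A-5) and the Cauchy–Schwarz inequality give

$$
n^{3/2}|\langle D,\xi_{nj}\rangle|=\Big|\sum_{t\in J_j}w_j(t)R_k(t)\Big|\le\sqrt{6LN}\,|R_k|_2\le n|R_k|_2 .
$$

Put $v_n=D/(1+\|a_n\|)$. By this display and the bound in (A-5), it suffices to show that

$$
\frac{\Lambda_n\|v_n\|}{\min_{j=1,2}|\langle v_n,\xi_{nj}\rangle|}=O_p(1), \tag{A-6}
$$

where the ratio is read as $\infty$ if its denominator vanishes.

Since $F$ is finite-dimensional, every subsequence has a further subsequence along which

$$
\frac1{1+\|a_n\|}\to\lambda\ge0,\qquad\frac{a_n}{1+\|a_n\|}\to a\in F,\qquad\lambda+\|a\|=1 .
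$$

Because $B$ is continuous, a Skorokhod representation makes $B_n\to B$ uniformly. Along this subsequence, $(\Lambda_n,v_n,\xi_{n1},\xi_{n2})$ therefore converges in law to $(\sup_r\|B(r)\|,v,\xi_1,\xi_2)$, where

$$
v=a+\lambda\{B(x)-B(\underline U)-B(\bar U)+B(y)\},
$$

$$
\xi_j=\int_{x+(3j-3)\kappa}^{x+(3j-2)\kappa}\{B(r)-2B(r+\kappa)+B(r+2\kappa)\}\,dr .
$$

We claim that $\langle Q_iv,v\rangle>0$ almost surely. If $\lambda=0$, then $v$ is a unit vector of $F$ and (a) applies. If $\lambda>0$, take an eigenvector $z$ of $Q_i$ with positive eigenvalue, which exists because $Q_i\ne0$. The normal variable $\langle v,z\rangle$ has positive variance, since it contains the independent summand $\lambda\langle B(x)-B(\max\{\underline U,r_i\}),z\rangle$. Thus $\langle v,z\rangle\ne0$ almost surely, which proves the claim.

Each $\xi_j$ depends only on increments of $B$ in $[x,x+6\kappa]$, so it is independent of $v$. Integration by parts writes $\xi_j$ as the Wiener integral of the piecewise affine function with values $0,-\kappa,\kappa,0$ at four points spaced $\kappa$ apart. Hence, given $v$,

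$$
\langle v,\xi_j\rangle\sim\mathcal N\big(0,\kappa^3\langle Q_iv,v\rangle\big),
$$

which is nonzero almost surely. Along the subsequence, the ratio in (A-6) therefore converges in law to a finite random variable. The original subsequence was arbitrary, so (A-6) holds. ∎

### A.3 Isolating intervals

**Lemma 3.** *Suppose the interval isolates change $i$, and fix $A_2>0$. For large $n$, on the event $\{\Lambda_n\le A_2\}$,*

$$
G(k_i^*)\ge\frac{\gamma}{16A_2}\sqrt n\|\Delta_i\| .
$$

*Proof.* Write $k=k_i^*$. Here $a_n=-\beta n^{-1/2}\Delta_i$. So $\|a_n\|\to\infty$ by Assumption 2, while $\|W_n\|\le4A_2$. For large $n$ it follows that

$$
-\langle D,\Delta_i\rangle\ge\tfrac12\|D\|\|\Delta_i\|>0 .
$$

Since $\mathcal K=\{k\}$, the signal is itself a tent: $C^\mu=C^\mu(k)h_k$. By (A-1), its height satisfies

$$
C^\mu(k)=-\frac{(k-p)(q-k)}{N}\langle D,\Delta_i\rangle\ge\tfrac12\gamma n\|D\|\|\Delta_i\| .
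$$

By (A-5), $|C^\eta|_\infty\le2A_2\sqrt n\|D\|$. Hence $C(k)\ge\frac14\gamma n\|D\|\|\Delta_i\|$ for large $n$. Moreover $R_k=C^\eta-C^\eta(k)h_k$, so $|R_k|_2\le4A_2\sqrt n\|D\|$. The claim follows from (1). ∎

## B Proof of Proposition 1

Let $P,P'$ be the laws of $X,X'$, and let $\nu$ be the common law of $\phi(X)-\mu$ and $\phi(X')-\mu'$. Take a Borel set $E\subset\mathcal H$ with $\nu(E)>0$, and put $\nu_E=\nu(\cdot\mid E)$. Let $P_E$ be the law of $X$ given $\phi(X)-\mu\in E$, and let $P'_E$ be the law of $X'$ given $\phi(X')-\mu'\in E$.

The measures $(P_E+P')/2$ and $(P+P'_E)/2$ have finite first moments and the same barycenter, namely $\frac12\big(\mu+\mu'+\int z\,d\nu_E(z)\big)$. They are therefore equal, so $P_E-P=P'_E-P'$.

Pushing this identity forward by $\phi$ shows that the finite signed measure $\nu_E-\nu$ is invariant under translation by $\Delta=\mu'-\mu\ne0$. Its total variation measure then gives the same mass to each of the slabs

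$$
\{z:\ j\le\langle z,\Delta\rangle/\|\Delta\|^2<j+1\},\qquad j\in\mathbb Z .
$$

These infinitely many slabs partition $\mathcal H$, so that mass is zero and $\nu_E=\nu$. In particular $\nu(E)=1$.

Thus $\nu$ takes only the values $0$ and $1$. Since $\mathcal H$ is separable, $\nu$ is a point mass, and since $\nu$ is centered, the point is $0$. ∎
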